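# On the Effective Node Threshold of Randomly Redeployed Sensor Networks: A Renewal Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sensors scattered over a remote field die and must be replaced. Sinha, Das and Vasilakos priced this maintenance by assuming that a fixed number $r$ of living nodes keeps the network working. With random positions no such number need exist, and we ask what should replace it. We allow any requirement that is preserved by adding nodes. Deployment is instantaneous, positions are i.i.d., and lifetimes are i.i.d. and independent of the positions. The answer is $r=E[T]$, where $T$ is the number of nodes scattered on an empty field until it first works. For every lifetime law with finite positive mean, the least expected number of nodes that keeps the network working up to time $t$ is exactly $r$ times the renewal function. For exponential lifetimes of rate $\mu$, a policy that observes only a failure alarm avoids all outages, with long-run mean period $\tau$ and mean batch $r(e^{\mu\tau}-1)$. When nodes and visits are both charged and $\tau$ is chosen well, its cost is within a factor $1.5422\ldots$ of the optimum for every geometry. The optimum here ranges even over policies that learn each lifetime at deployment, and for that class our bounds in terms of $r$ are sharp. The factor tends to 1 for coverage of a square by small discs.

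# 1. Introduction

A wireless sensor network (WSN) is useful while its nodes cover the field and can report to a base station. In remote areas the nodes are scattered at random, and fresh ones must be added as the old ones die.

Sinha, Das and Vasilakos [1] studied the schedule that adds $q$ nodes every $\tau$ time units, each node dying at rate $\mu$. They showed that the mean number of survivors just before a visit tends to $q/(e^{\mu\tau}-1)$. They required this mean to exceed a threshold $r$ by three standard deviations, and minimized the cost $(\alpha q+\beta)/\tau$. Geometry enters their analysis only through the postulate that $r$ nodes suffice.

A scattered network departs from this postulate in two ways:

1) Many nodes may be alive and still leave a hole.
2) Nodes scattered to repair a hole mostly land elsewhere, and may or may not be useful later.

One might therefore expect the cost to depend on the geometry and the lifetime law in a complicated way. This work asks whether some value of $r$ nevertheless gives the right cost.

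Call a finite multiset of points of the field $\Omega$ a *configuration*. Let $\mathcal W$ be a measurable family of *working* configurations, and let $\nu$ be the law of a scattered node. We assume throughout that:

- the empty configuration fails;
- adding nodes to a working configuration leaves it working;
- for some $n$, a sample of $n$ independent nodes works with positive probability.

The main example is that the nodes linked to the base station cover the field. Multiple coverage, partial coverage and the counting rule of [1] also qualify. For independent positions $x_1,x_2,\ldots$ with law $\nu$, define

$$T=\min\{n:\{x_1,\ldots,x_n\}\in\mathcal W\},\qquad r=E[T],\qquad \sigma^2=\mathrm{Var}(T). \tag{1}$$

Considering disjoint blocks gives

$$P(T>kn)\le P(T>n)^k, \tag{2}$$

so all moments of $T$ are finite.

The one-time threshold $T$ has been studied in depth for random coverings [2, 3] and structured coupon collectors [4]. Cruciani and Dudeja [5] let coupons be lost, and study the time to complete a collection at a fixed drawing rate. Dorling et al. [6] optimize maintenance visits for networks whose nodes occupy chosen locations.

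The closest dynamic model we know is the saturated multiserver-job queue [7, 8]. It serves the longest prefix of a random sequence that fits, whereas we keep the shortest prefix that works. The throughput formulas in [7, 8] assume exponential service times. Insensitivity to the service law is classical for the stationary state of loss systems [9]. The insensitivity found here holds at every finite time.

Section 2 shows that an optimally maintained network consumes nodes, on average, exactly like $r$ sockets in which each dead node is replaced. Section 3 analyzes deployment triggered by an alarm, and also treats lifetimes that depend on position. Section 4 finds sharp bounds on the optimal cost. The main tools are classical: Doob's optional skipping theorem [10], a record argument of ballot type [11], and renewal theory [12]. To our knowledge the resulting identities and bounds are new.

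# 2. A Mathematical Model for Deployment on Demand

Node $n$ has position $x_n$ and lifetime $L_n\ge0$. The lifetimes are independent copies of a variable $L$ with $0<E[L]<\infty$, and are independent of the positions. A node dropped at time $S_n$ is alive on $[S_n,S_n+L_n)$.

Let $\mathcal F_n$ be generated by $(x_j,L_j)_{j\le n}$ and by an independent source of randomness. A *policy* is a sequence $0\le S_1\le S_2\le\cdots\to\infty$ in which $S_n$ is $\mathcal F_{n-1}$-measurable. Equal drop times form a batch. A policy may thus use everything about the nodes already dropped, including their future death times. It is *safe* if, almost surely, the living nodes work at all $t\ge0$.

Put

$$B_n(t)=\{x_j: j\le n,\ S_j+L_j>t\}.$$

If $S_n>t$, the nodes alive at $t$ all belong to $B_{n-1}(t)$. Hence every safe policy satisfies

$$B_{n-1}(t)\notin\mathcal W\ \Longrightarrow\ S_n\le t. \tag{3}$$

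The *top-up policy* waits for a failure and then scatters nodes until the network works again. It needs no advance knowledge of lifetimes. Formally,

$$S_n=\min\{t\ge0:B_{n-1}(t)\notin\mathcal W\}. \tag{4}$$

Since $B_n(t)$ grows with $n$ and shrinks with $t$, these times are nondecreasing, and (3) becomes an equivalence.

To see that $S_n\to\infty$, choose $k$ and $\varepsilon>0$ with $P(T\le k)>0$ and $P(L>\varepsilon)>0$. Almost surely, infinitely many disjoint blocks of $k$ consecutive nodes work by themselves and have all lifetimes above $\varepsilon$. Each such block advances the drop time by at least $\varepsilon$.

The policy is safe. If exactly $n$ nodes have been dropped by time $t$, then $S_{n+1}>t$, so the living configuration $B_n(t)$ works.

We use the following form of Doob's theorem [10].

**Lemma 1**: Suppose node $n$ is selected or rejected on the basis of $\mathcal F_{n-1}$ and $L_n$, and that infinitely many nodes are selected almost surely. Then the selected positions are i.i.d. with law $\nu$.

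**Proof**: Let $n_i$ be the $i$-th selected index. The event

$$\{x_{n_1}\in A_1,\ldots,x_{n_{i-1}}\in A_{i-1},\ n_i=n\}$$

is determined by $\mathcal F_{n-1}$ and $L_n$, so it is independent of $x_n$. Requiring also $x_n\in A_i$ multiplies its probability by $\nu(A_i)$. Sum over $n$ and use induction on $i$. (Proved)

Say that node $n$ is *needed at time $t$* if $S_n+L_n>t$ and $B_{n-1}(t)\notin\mathcal W$.

**Theorem 1**: Fix $t\ge0$. Under any safe policy, the nodes needed at $t$ are alive at $t$, and their positions, in order of deployment, have the law of $(x_1,\ldots,x_T)$. Under the top-up policy they are exactly the living nodes.

**Proof**: Select node $n$ when $S_n+L_n>t$. This rule selects every node dropped after $t$, so Lemma 1 applies and the selected positions $y_1,y_2,\ldots$ are i.i.d. The $i$-th selected node is needed exactly when $\{y_1,\ldots,y_{i-1}\}$ fails. The needed nodes therefore form the shortest working prefix of an i.i.d. sequence.

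By (3), they have all been dropped by time $t$. For the top-up policy (3) is an equivalence, so every living node is needed. (Proved)

**Corollary 1**: Under the top-up policy, the number of living nodes at each fixed time has the law of $T$. Its mean is $r$ and its variance is $\sigma^2$, whatever the lifetime law.

Let $U(t)=\sum_{k\ge0}P(L_1+\cdots+L_k\le t)$ be the renewal function, with the initial item counted.

**Theorem 2**: On the same sequence of nodes, every safe policy drops at least as many nodes in $[0,t]$ as the top-up policy. The expected number $M(t)$ dropped by the top-up policy satisfies

$$M(t)=r\,U(t)\quad\text{for all }t\ge0,\qquad \lim_{t\to\infty}\frac{M(t)}t=\frac{r}{E[L]}. \tag{5}$$

**Proof**: Let primes refer to another safe policy, and suppose $S'_j\le S_j$ for $j<n$. Then $B'_{n-1}(S_n)\subseteq B_{n-1}(S_n)$, and the latter fails. By (3), $S'_n\le S_n$. The first assertion follows by induction.

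Since $L_n$ is independent of $S_n$, Corollary 1 gives

$$r=\sum_nP(S_n\le t<S_n+L_n)=\int_{[0,t]}P(L>t-s)\,dM(s). \tag{6}$$

Multiply by $\theta e^{-\theta t}$, with $\theta>0$, and integrate over $t\ge0$. This yields

$$\int_{[0,\infty)}e^{-\theta s}\,dM(s)=\frac r{1-E[e^{-\theta L}]}=r\sum_{k\ge0}\big(E[e^{-\theta L}]\big)^k.$$

Uniqueness of Laplace transforms gives $M=rU$. The limit is the elementary renewal theorem [12]. (Proved)

We can now solve the strictly periodic problem for an operator who learns each lifetime at deployment.

**Theorem 3**: Let $\tau>0$ satisfy $P(L\ge\tau)>0$. Among safe policies that drop nodes only at $0,\tau,2\tau,\ldots$, the following uses the fewest nodes up to every time: at each visit, scatter until the nodes that will last to the next visit form a working configuration.

Its long-run mean batch is $r/E\lfloor L/\tau\rfloor$. For exponential lifetimes of rate $\mu$, every batch after the first has mean exactly

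$$q=r(e^{\mu\tau}-1). \tag{7}$$

**Proof**: Put $L'=\tau\lfloor L/\tau\rfloor$. A node dropped at a multiple of $\tau$ is alive on $[k\tau,(k+1)\tau)$ with lifetime $L'$ exactly when, with lifetime $L$, it is alive just before $(k+1)\tau$. So a policy on this grid is safe for $L$ if and only if it is safe for $L'$.

The stated policy is the top-up policy for $L'$, and all its drop times lie on the grid. Theorem 2, whose comparison argument is pathwise, gives optimality and the long-run mean.

In the exponential case let $p=e^{-\mu\tau}$, and let $q_k$ be the mean batch at $k\tau$. Equation (6) for $L'$ reads $r=\sum_{j\le k}q_jp^{k-j+1}$. Hence $r=p(r+q_k)$ for $k\ge1$, which is (7). (Proved)

# 3. Stability and Convergence of Alarm-Driven Deployment

Equation (7) is the batch size of [1] with the safety margin removed. We now attain it without observing positions, lifetimes or the number of survivors. The operator only receives an alarm when the network fails.

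For this policy we allow a node at $x$ to have an exponential lifetime of rate $\mu(x)$, where $0<\mu_1\le\mu(x)\le\mu_2<\infty$. Such rates were proposed for future study in [1]. Fix any $\tau>0$ and $v>0$, and proceed as follows.

*Step 1*: At time $V_0=0$, scatter a Poisson process of nodes with intensity $ve^{\mu(x)\tau}\nu(dx)$.

*Step 2*: For $k\ge1$, let $V_k$ be the first time $t\ge V_{k-1}$ at which the survivors of batches $0,\ldots,k-1$ fail.

*Step 3*: At time $V_k$, scatter a Poisson process with intensity

$$v\,(e^{\mu(x)\tau}-1)\,e^{\mu(x)(k\tau-V_k)}\,\nu(dx). \tag{8}$$

An early alarm thus calls for a larger batch, and a late alarm for a smaller one. If a batch does not restore the network, the next follows at once and is counted here as a separate visit. For constant $\mu$ all nodes have position law $\nu$, and this is a policy in the sense of Section 2. For variable $\mu$ the operator must be able to shape the scattering density.

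Let $\Gamma$ be a Poisson process of pairs $(x,s)\in\Omega\times\mathbb R$, read as a position and a death time, with intensity

$$\Lambda(dx,ds)=v\mu(x)e^{-\mu(x)s}\,\nu(dx)\,ds.$$

The positions of its points with $s>t$ form a finite Poisson process $\Gamma(t)$ of intensity $ve^{-\mu(x)t}\nu(dx)$. Define

$$J=\inf\{t\in\mathbb R:\Gamma(t)\notin\mathcal W\}.$$

**Lemma 2**: We have $E|J|<\infty$ and $E[e^{-cJ}]<\infty$ for every $c>0$. If $\mu$ is constant, then $vE[e^{-\mu J}]=r$.

**Proof**: Let $t\ge0$. A working configuration is nonempty, so $P(J>t)\le ve^{-\mu_1t}$.

The process $\Gamma(-t)$ can be coupled to contain $\lfloor e^{\mu_1t}\rfloor$ independent copies of $\Gamma(0)$. Each fails with the same probability $c_0<1$. Hence $P(J\le-t)\le c_0^{\lfloor e^{\mu_1t}\rfloor}$, and the moment bounds follow.

For constant $\mu$, the substitution $u=ve^{-\mu s}$ turns $\Gamma$ into a unit-rate Poisson process $u_1<u_2<\cdots$ with independent $\nu$-distributed marks. The configuration $\Gamma(t)$ consists of the marks with $u_i<ve^{-\mu t}$. Thus $ve^{-\mu J}=u_T$, where $T$ is computed from the marks. Its mean is $E[T]$. (Proved)

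**Theorem 4**: The alarm policy is safe, and for every $k\ge1$,

$$V_k\ \text{has the law of}\ \max(0,\,k\tau+J). \tag{9}$$

The mean size of batch $k$ converges to

$$q=v\int(e^{\mu(x)\tau}-1)\,E[e^{-\mu(x)J}]\,\nu(dx).$$

The expected numbers of visits and of nodes in $[0,t]$, divided by $t$, tend to $1/\tau$ and $q/\tau$. For constant $\mu$ we have $q=r(e^{\mu\tau}-1)$, whatever the value of $v$.

**Proof**: Take independent Poisson processes $\Gamma_k$ with intensities $w_k(x)\Lambda(dx,ds)$, where

$$w_0(x)=e^{\mu(x)\tau},\qquad w_k(x)=e^{\mu(x)(k+1)\tau}-e^{\mu(x)k\tau}\quad(k\ge1).$$

Let batch $k$ consist of the points of $\Gamma_k$ whose death time exceeds $V_k$. The time $V_k$ depends only on $\Gamma_0,\ldots,\Gamma_{k-1}$. Given these processes, the batch has the intensity prescribed in Step 1 or Step 3, and its residual lifetimes are independent exponentials of rates $\mu(x)$. This construction therefore realizes the policy.

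For $k\ge1$, let $Z_k$ be the first real $t$ at which the points of $\Gamma_0\cup\cdots\cup\Gamma_{k-1}$ with death time above $t$ fail. For $t\ge V_{k-1}$ these points are exactly the survivors of the first $k$ batches, since every discarded point died by time $V_{k-1}$. Hence $V_k=\max(V_{k-1},Z_k)$. The sequence $Z_k$ is nondecreasing, so

$$V_k=\max(0,Z_k).$$

The weights telescope: $w_0+\cdots+w_{k-1}=e^{\mu(x)k\tau}$. So $\Gamma_0\cup\cdots\cup\Gamma_{k-1}$ is a copy of $\Gamma$ shifted in time by $k\tau$, and (9) follows. The nondecreasing sequence $V_k$ then tends to infinity almost surely, so the policy is safe.

Define the decreasing function

$$g(s)=v\int(e^{\mu(x)\tau}-1)e^{-\mu(x)s}\,\nu(dx).$$

By (8) and (9), batch $k\ge1$ has mean $E[g(\max(J,-k\tau))]$, which increases to $E[g(J)]=q$. Apart from batch 0, the expected number of nodes dropped by time $t$ is

$$E\sum_{k\ge1:\ k\tau\le t-J}g(\max(J,-k\tau)).$$

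For fixed $J$, the sum divided by $t$ tends to $g(J)/\tau$. For $t\ge1$ it is at most $g(J)(1+|J|)/\tau$, which is integrable by Lemma 2. Dominated convergence gives the node rate. The same argument with $g\equiv1$ gives the visit rate, and Lemma 2 evaluates $q$ for constant $\mu$. (Proved)

The constant batches of [1] can also be released on alarm. Here we obtain bounds under much weaker assumptions on the lifetimes.

**Theorem 5**: Let the pairs $(x_n,L_n)$ be i.i.d. with any joint law such that $E[L]<\infty$. Drop exactly $q$ nodes at time $0$ and at each alarm time $V_k$ of Step 2.

For any $\tau>0$, let $a$ be the steady-state probability that the periodic $(q,\tau)$ schedule works at a visit time, before the new batch is added. Then, almost surely,

$$a\tau\le\liminf_{k\to\infty}\frac{V_k}k\le\limsup_{k\to\infty}\frac{V_k}k\le\frac\tau{1-a}. \tag{10}$$

**Proof**: Let $H_k$ be the event that batches $0,\ldots,k-1$, dropped periodically, leave a working configuration at $k\tau$. Let $h_n$ count the events among $H_1,\ldots,H_n$ that occur.

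The steady state is obtained by adding independent batches at negative multiples of $\tau$. Since $E[L]<\infty$, only finitely many of their nodes survive to time 0, so they affect only finitely many of the events $H_k$. The ergodic theorem gives $h_n/n\to a$.

*Lower bound.* Put $W_k=k\tau-V_k$. Its increments are at most $\tau$. If $W_k>W_j$ for all $j<k$, then $V_k-V_j<(k-j)\tau$ for all $j<k$. Every node surviving to $k\tau$ in the periodic schedule then survives to $V_k$ in the alarm schedule. The latter survivors fail, so $H_k$ does not occur.

The running maximum of $W$ therefore rises only at indices where $H_k$ fails, and by at most $\tau$ each time. Thus $W_n\le\tau(n-h_n)$, that is, $V_n\ge\tau h_n$.

*Upper bound.* Assume $a<1$. Modify the periodic schedule by using batch $i$ only if the survivors of the previously used batches fail at $i\tau$. Batch $i$ is certainly used when $H_i$ fails. So the times $V'_0=0,V'_1,\ldots$ of the used batches satisfy $\limsup V'_k/k\le\tau/(1-a)$.

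The used batches are i.i.d., by the argument of Lemma 1. Run the alarm schedule with them. If $V_j\le V'_j$ for $j<k$, the survivors of its first $k$ batches at time $V'_k$ are among those of the modified schedule, which fail. Hence $V_k\le V'_k$ by induction. (Proved)

**Remark 1:** By (9), the visits made under (8) do not drift away from the periodic grid. Their displacement $V_k-k\tau$ has a fixed limiting law. For constant $\mu$, the mean batch settles at (7) although the operator need not know $r$ or $\mathcal W$.

**Remark 2:** Suppose a periodic schedule has steady-state outage probability $\varepsilon<1$ at its visits. By Theorem 5, releasing the same batches on alarm removes all outages and multiplies the long-run rates of nodes and visits by at most $1/(1-\varepsilon)$.

# 4. Minimum Cost of Keeping the WSN Working

We return to the model of Section 2, with exponential lifetimes of constant rate $\mu$. As in [1], there are two charges:

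1. $\alpha>0$ for each node.
2. $\beta>0$ for each time at which nodes are dropped.

Let $C(t)$ be the total charge in $[0,t]$. Let $\xi^*$ be the infimum of $\limsup_{t\to\infty}E[C(t)]/t$ over all safe policies, including those that use the lifetimes of dropped nodes. Define

$$\xi_1(r)=\min_{\tau>0}\frac{\alpha r(e^{\mu\tau}-1)+\beta}{\tau}=\min_{z>0}\frac{\mu(\alpha rz+\beta)}{\ln(1+z)},\qquad \xi_0(r)=\min_{z\ge1}\frac{\mu(\alpha rz+\beta)}{1+\ln z}. \tag{11}$$

The first is the cost function of [1] without its safety margin. It has the form familiar from exponentially decaying inventories [13]. With $b=\beta/(\alpha r)$, differentiation gives

$$\xi_1=\alpha\mu r\,y_1,\quad y_1\ln y_1-y_1+1=b;\qquad \xi_0=\alpha\mu r\,y_0,\quad y_0\ln y_0=b, \tag{12}$$

where $y_0,y_1>1$.

**Theorem 6**: For every admissible $\mathcal W$ and $\nu$,

$$\frac{\xi_1(r)}\kappa\le\xi_0(r)\le\xi^*\le\xi_1(r),\qquad \kappa=\max_{z\ge1}\frac{1+\ln z}{\ln(1+z)}=1.5422\ldots \tag{13}$$

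With the minimizing $\tau$, the policies of Theorems 3 and 4 each cost at most $\xi_1(r)$. We have $\xi^*=\xi_0(r)$ when the requirement is one living node in a zone of $\nu$-measure $1/r$. The constant $\kappa$ cannot be reduced.

**Proof**: The upper bound follows directly from Theorem 3 or Theorem 4.

*Lower bound.* Fix a safe policy and a horizon $t$. Let $K(s)$ be the number of nodes needed at time $s$. By Theorem 1, $E[K(s)]=r$.

Let $G_n\in\mathcal F_{n-1}$ be the event that $S_n\le t$ and node $n$ is the first of its batch. Put

$$Q_n=\#\{j\ge n:S_j=S_n\},\qquad q_n=E[Q_n\mid\mathcal F_{n-1}].$$

For $u\ge0$, let $K_n(u)$ count those of these $Q_n$ nodes that are needed at time $S_n+u$. We claim that

$$E[K_n(u)\mid\mathcal F_{n-1}]\le\min(q_ne^{-\mu u},\,r). \tag{14}$$

For the first bound, a counted node $j$ has $S_j=S_n$ and $L_j>u$. The first event belongs to $\mathcal F_{j-1}$, and the second is independent of $\mathcal F_{j-1}$. Sum over $j\ge n$.

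For the second bound, list the positions of all nodes $j\ge n$ with $L_j>u$. This sequence is i.i.d. and independent of $\mathcal F_{n-1}$. No node after its shortest working prefix is needed at $S_n+u$, and that prefix has mean length $r$. This proves (14).

The integral of the right side of (14) over $u\ge0$ is $(r/\mu)\,\ell(q_n/r)$, where $\ell(z)=z$ for $z\le1$ and $\ell(z)=1+\ln z$ for $z\ge1$. By (11), $\xi_0\ell(z)\le\mu(\alpha rz+\beta)$ for all $z\ge0$. Every node needed at a time $s\le t$ has been dropped by time $s$. Consequently

$$rt=E\int_0^tK(s)\,ds\le E\sum_n1_{G_n}\int_0^\infty K_n(u)\,du\le\frac r{\xi_0}\,E\sum_n1_{G_n}(\alpha q_n+\beta)=\frac r{\xi_0}E[C(t)].$$

Thus $\xi^*\ge\xi_0$.

*Equality for one zone.* Here $T$ is geometric with mean $r$. At time 0 and at each failure, scatter until a node lands in the zone with lifetime above $(\ln y_0)/\mu$. The mean batch is $ry_0$. The next failure occurs when that node dies, after a mean time $(1+\ln y_0)/\mu$. The cycles are i.i.d., so the renewal–reward theorem [12] gives the cost $\xi_0$.

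*The constant.* Using $z=y_0$ in the expression for $\xi_1$ in (11) gives $\xi_1\le\kappa\xi_0$. The ratio defining $\kappa$ is larger at $z=2$ than at $z=1$ or at infinity, so it has an interior maximizer $z_*$. The vanishing of its derivative gives

$$\kappa=\frac{1+z_*}{z_*},\qquad (1+z_*)\ln(1+z_*)-z_*=z_*\ln z_*,$$

and numerically $z_*\approx1.844$. For $b=z_*\ln z_*$, equation (12) yields $y_0=z_*$ and $y_1=1+z_*$. The one-zone requirement then has $\xi^*=\xi_1/\kappa$. (Proved)

The upper bound in (13) is approached whenever $T$ is large and concentrated.

**Theorem 7**: If $\eta=(\sigma+\sqrt r)/r<1$, then

$$\xi^*\ge(1-\eta^{2/3})^2\,\xi_1(r). \tag{15}$$

**Proof**: Fix a safe policy and put

$$m(s)=\sum_{n:\,S_n\le s}e^{-\mu(s-S_n)},\qquad\delta=\eta^{2/3},\qquad\rho=(1-\delta)r.$$

Let $I_n$ indicate that node $n$ is needed at time $s$. By (3),

$$p_n:=E[I_n\mid\mathcal F_{n-1}]=1\{B_{n-1}(s)\notin\mathcal W\}\,e^{-\mu(s-S_n)},$$

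and $Y=\sum_np_n\le m(s)$.

The differences $I_n-p_n$ are orthogonal, and their variances sum to at most $\sum_nE[p_n]=r$. Fatou's lemma gives $E(K(s)-Y)^2\le r$. Since $K(s)$ has the law of $T$,

$$\|Y-r\|_2\le\sqrt r+\sigma=\eta r.$$

Chebyshev's inequality now gives, for every $s\ge0$,

$$P(m(s)>\rho)\ge1-\eta^2/\delta^2=1-\delta. \tag{16}$$

Consider $f(s)=\max(0,\ln(m(s)/\rho))$, taken to be zero before the first batch. Between batches it falls at rate $\mu$ while $m(s)>\rho$. A batch of $Q$ nodes raises it by at most

$$\ln\Big(1+\frac Q\rho\Big)\le\frac{\ln(1+Q/r)}{1-\delta}\le\frac{\mu(\alpha Q+\beta)}{(1-\delta)\,\xi_1},$$

by concavity and (11). The total fall of $f$ cannot exceed its total rise. So the time in $[0,t]$ during which $m(s)>\rho$ is at most $C(t)/((1-\delta)\xi_1)$. Taking expectations and using (16) gives $E[C(t)]\ge(1-\delta)^2\xi_1t$. (Proved)

**Corollary 2**: Scatter nodes uniformly on a square of area $D$, and require their sensing discs of radius $R$ to cover it. Put $A=D/(\pi R^2)$. As $R\to0$,

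$$r\sim A\ln A,\qquad \xi^*/\xi_1(r)\to1,$$

the second limit being uniform in $\alpha$, $\beta$ and $\mu$.

**Proof**: Let $R_n$ be the least radius at which $n$ uniform nodes cover the square. It is known that $n\pi R_n^2/(D\ln n)\to1$ in probability [3]. Since $T\le n$ exactly when $R_n\le R$, we get $T/(A\ln A)\to1$ in probability. Inequality (2), with $n=\lceil2A\ln A\rceil$, upgrades this to convergence in mean square. Hence $r\sim A\ln A$ and $\eta\to0$, and Theorems 6 and 7 apply. (Proved)

If the radio range is at least $2R$, such a covering is automatically connected. The corollary then also gives the asymptotic cost of connected coverage.

For a numerical illustration, take the parameters $r=23$ and $\beta=2\alpha r$ of [1]. The schedule found there has $\mu\tau\approx1.02$ and $q\approx70$. It costs about $114\,\alpha\mu$ per unit time and retains a risk of outage.

With an alarm and an immediate response, Theorem 4 gives $\mu\tau\approx1.28$, a mean batch of about $59.6$, and a cost of at most $82.6\,\alpha\mu$, with no outage. This holds for every geometry with $E[T]=23$. No safe policy for any such geometry costs less than $53.9\,\alpha\mu$.

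# 5. Conclusions and Future Research

For monotone requirements and lifetimes independent of position, the threshold postulated in [1] has an exact counterpart in the mean one-time threshold $E[T]$. Together with the renewal function, it determines the least expected node consumption at every horizon. With exponential lifetimes and a charge per visit, it determines the optimal cost within the sharp factor $1.5422\ldots$, and asymptotically exactly when $T$ is large and concentrated.

Several questions remain open. The example attaining $\xi_0$ uses advance knowledge of lifetimes. Our lower bounds remain valid without that knowledge, but we have not determined the best constant in that case. We also do not know whether, for exponential lifetimes, constant batches released on alarm always achieve a mean period of at least $\mu^{-1}\ln(1+q/r)$. For position-dependent rates, Theorem 4 evaluates one policy exactly but does not show that it is optimal. Delivery delays and death rates that depend on the current traffic lie outside the present model.
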